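\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\BBCR}{\mathrm{BBCR}}
\newcommand{\BSR}{\mathrm{BSR}}

\title{A Leave-One-Out Proof of the Regret Bound for\\ Thompson Sampling with Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DPP-Thompson Sampling (DPP-TS) selects a batch of evaluation points by reweighting independent posterior draws with a determinant. Nava, Mutn\'y and Krause (2022) stated a Bayesian regret bound for it that improves on their bound for batched Thompson Sampling by a diversity term. We give a proof from two short lemmas, which covers both algorithms on finite and continuous domains. The first lemma conditions on all points of a batch but one. The second discretizes the domain at points of least posterior variance. The statement needs a correction: as printed, it omits the regret of the first batch, and we give instances on which no algorithm satisfies it. With that term restored, we prove the bound with its original constants, diversity term included. We also recover the printed inequality for all sufficiently long horizons.
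\end{abstract}

\section{INTRODUCTION}

A batched Bayesian optimizer commits to $B$ evaluations before seeing any of their outcomes. One hopes that $T$ such rounds locate the maximum about as well as $TB$ sequential evaluations would. The main theorem of \citet{nava} is a guarantee of this kind for Thompson Sampling (TS) diversified by a Determinantal Point Process (DPP).

Two things make its proof long. The points of a DPP batch are dependent, and four lemmas are spent comparing them with independent draws. Continuous domains are referred to an argument of \citet{kandasamy}, in which \citet{takeno24} later found an unjustified step. The published repair needs a further theorem about particular kernels.

\subsection{Our Contribution}

We replace each of these parts with a direct argument.
\begin{itemize}
\item \emph{Leave one point out.} Given the other points of its batch, a DPP point is a Thompson draw tilted towards high variance, while the true maximizer is an untilted draw. This comparison works at each DPP position of the batch, so no auxiliary sample, marginalization or induction along the batch is needed.
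\item \emph{Discretize at the least uncertain points.} We represent each cell of a grid by its point of smallest posterior variance. Rounding then cannot increase the variance, so no Lipschitz estimate for the posterior is needed.
\end{itemize}
The proof assumes only the textbook formulas for Gaussian conditioning.

The printed inequality cannot be proved for all $T$ and $B$, because it is false (Proposition~\ref{prop:false}). Its right-hand side does bound the regret of the $T$ rounds that \emph{follow} the first (Theorem~\ref{thm:main}). The corrected bound therefore has one extra term, the regret of the batch chosen before any data arrive.

\section{BACKGROUND}

\paragraph{Batch Bayesian Optimization}
The objective $f\sim\mathrm{GP}(0,k)$ is a Gaussian Process on a domain $\cX$, with $k(x,x)\le1$ and maximizer $x^\star$. Ties are always broken by a fixed measurable rule. In round $t$ the algorithm chooses a batch $X_t=(x_{t,1},\dots,x_{t,B})$ and observes $f$ there with independent $\mathcal N(0,\sigma^2)$ noise. We write $D_t$ for the data from the first $t$ rounds. Given $D_{t-1}$, the batch $X_t$ is independent of $f$.

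\paragraph{Regret}
With $r_{t,b}=f(x^\star)-f(x_{t,b})\ge0$, the Bayes Batch Cumulative Regret and the Bayes Simple Regret are
\[
\BBCR_{T,B}=\E\sum_{t=1}^T\min_{b\le B}r_{t,b},\qquad
\BSR_{T,B}=\E\min_{t\le T,\;b\le B}r_{t,b}.
\]

\paragraph{Gaussian Process Posteriors}
Given $D_{t-1}$, the function $f$ is Gaussian with mean $\mu_t$, covariance $K_t$ and standard deviation $\sigma_t$ \citep{rasmussen}. Posterior covariances depend only on where the observations are made. Let $\sigma_{t,b}$ be the standard deviation once $x_{t,1},\dots,x_{t,b-1}$ are added to $D_{t-1}$. Let $\sigma_{t,-b}$ be the standard deviation once all entries of $X_t$ but the $b$-th are added. Thus $\sigma_{t,1}=\sigma_t$ and $\sigma_{t,-B}=\sigma_{t,B}$. Observations reduce variance, so pointwise
\begin{equation}\label{eq:mono}
\sigma_{t+1}\le\sigma_{t,-b}\le\sigma_{t,b}\le\sigma_t\le1.
\end{equation}
Taking successive Schur complements gives
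\begin{equation}\label{eq:chain}
\det\bigl(I+\sigma^{-2}(K_t)_{X_t}\bigr)=\prod_{b=1}^B\bigl(1+\sigma^{-2}\sigma_{t,b}^2(x_{t,b})\bigr).
\end{equation}

\paragraph{Information Gain}
Let $\gamma_n=\sup_{X\in\cX^n}\frac12\ln\det(I+\sigma^{-2}(K_1)_X)$ and $C_2=2/\ln(1+\sigma^{-2})$. By concavity, $u\le\frac{C_2}{2}\ln(1+\sigma^{-2}u)$ on $[0,1]$. The factorization \eqref{eq:chain}, applied to the prior and all $TB$ points, then gives the inequality of \citet{srinivas}:
\begin{equation}\label{eq:info}
\sum_{t=1}^T\sum_{b=1}^B\sigma_{t,b}^2(x_{t,b})\le C_2\gamma_{TB}.
\end{equation}

\section{RELATED WORK}

\paragraph{Batched TS and DPP-TS}
The closest work is the argument of \citet{nava}, the only one we know for DPP-TS. We follow the numbering of its arXiv version. It bounds regret by posterior deviation as in \citet{russo}, and charges that deviation to the preceding batch as in \citet{contal}. We keep this outline. We also keep two observations of Nava et al.: $x^\star$ links consecutive rounds (their Lemma~10), and the last point of a DPP batch favors high variance (their Lemma~15). They compare the last point with an auxiliary Thompson draw, and then work backwards through the batch using the joint laws of its remaining points. Our Lemma~\ref{lem:loo} replaces that chain (their Lemmas~14--17) and the separate treatment of TS.

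\citet{sugiura} bound the simple regret of a different parallel method. \citet{takeno26b} obtain additive dependence on the batch size for batched TS in the frequentist setting. Neither analyzes DPP-TS. Paying separately for the first batch is usual for batched bandits \citep[e.g.,][]{li}, but we have not seen its omission from the DPP-TS bound pointed out.

\paragraph{Continuous Domains}
Rounding to a fixed grid produces variances at points that were never evaluated, and \eqref{eq:info} does not apply to those. \citet{takeno24} noticed this gap in \citet{kandasamy}. They closed it for linear, squared exponential and Mat\'ern kernels with a Lipschitz bound on $\sigma_t$ from \citet{kusakawa}, which is also used by \citet{takeno26a}. Our Lemma~\ref{lem:ts} avoids the issue. Choosing the least uncertain point of a set has a precedent in frequentist analyses of TS \citep{chowdhury}, where it serves a different purpose.

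\paragraph{Leaving One Point Out}
Splitting one point off a determinant is a standard device in volume sampling \citep{derezinski}. The resulting conditional law is the update of the Gibbs sampler for fixed-size DPPs \citep{rezaei}.

\section{THE LEAVE-ONE-OUT VIEW OF DPP-TS}

Let $p_t$ be the law of $x^\star$ given $D_{t-1}$. Maximizing a posterior sample of $f$ produces a draw from $p_t$.

\begin{definition}[Batch Distributions]
Given $D_{t-1}$, \emph{batched TS} draws $X_t$ from $p_t^{\otimes B}$. \emph{DPP-TS} draws $X_t$ with density proportional to \eqref{eq:chain} relative to $p_t^{\otimes B}$. \emph{DPP-TS-alt} draws $x_{t,1}$ from $p_t$, and the other points from the DPP-TS law conditioned on $x_{t,1}$.
\end{definition}

The theorem of \citet{nava} concerns DPP-TS-alt. They describe its last $B-1$ points by the determinant for the covariance updated at $x_{t,1}$. That determinant is \eqref{eq:chain} without its first factor, so the two descriptions agree.

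\subsection{The law of one point given the others}

The determinant in \eqref{eq:chain} does not depend on the order of the points. If we list $x_{t,b}$ last, only the last factor involves it. Hence for $b\ge2$, given $D_{t-1}$ and the other $B-1$ points, the density of $x_{t,b}$ relative to $p_t$ is
\begin{equation}\label{eq:cond}
1+\delta_{t,b}(x):=\frac{1+\sigma^{-2}\sigma_{t,-b}^2(x)}{\int(1+\sigma^{-2}\sigma_{t,-b}^2)\,dp_t}.
\end{equation}
For batched TS the density is $1$, and we set $\delta_{t,b}=0$.

\subsection{The diversity term}

The gain of DPP-TS in round $t$, as defined by \citet[Appendix~C.2]{nava}, and its total are
\[
c_t=\E\int\delta_{t,B}\,\sigma_{t,B}\,dp_t,\qquad C_3=\sum_{t=1}^Tc_t.
\]
Both vanish for batched TS. We also set them to zero when $B=1$, since there is then no DPP point.

\section{BAYESIAN REGRET BOUNDS}

We work under the hypotheses of \citet[Theorems~4 and~5]{nava}.

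\begin{assumption}[Domain]\label{ass}
One of the following holds.
\begin{itemize}
\item Case 1: $\cX$ is finite. Put $\beta_T=2\ln\bigl(B(T^2+1)|\cX|/\sqrt{2\pi}\bigr)$ and $C_1=1$.
\item Case 2: $\cX\subseteq[0,1]^d$ is compact and convex, and $f$ has differentiable sample paths with
\[
P\Bigl(\sup_{x\in\cX}|\partial_if(x)|>L\Bigr)\le a_0e^{-(L/b_0)^2}\qquad(L>0,\ 1\le i\le d).
\]
Put $A=da_0b_0\sqrt\pi$, $\beta_T=4(d+1)\ln(TB)+2d\ln A$ and $C_1=\frac{\pi^2}6+\frac{\sqrt{2\pi}}{12}$.
\end{itemize}
In both cases $\beta_T\ge0$, so that the bound below is defined.
\end{assumption}

We do not need the stationarity of $k$ assumed there. A domain in $[0,l]^d$ is covered by rescaling, which replaces $b_0$ by $lb_0$. The printed $\beta_T$ does not mention $l$ and has to be read in these units. Otherwise, dilating the domain would drive $\beta_T$ to zero without changing the problem.

The printed claim is $\BBCR_{T,B}\le U_T$, and hence $\BSR_{T,B}\le U_T/T$, where
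\[
U_T=\frac{C_1}{B}+\sqrt{C_2\frac TB\beta_T\gamma_{TB}}-C_3.
\]

\subsection{BBCR bound for batched TS and DPP-TS}

\begin{theorem}[BBCR Bound]\label{thm:main}
Under Assumption~\ref{ass}, for all $T,B\ge1$, both batched TS and DPP-TS-alt satisfy $C_3\ge0$ and
\begin{equation}\label{eq:main}
\sum_{t=2}^{T+1}\E\,r_{t,1}\le U_T.
\end{equation}
In particular,
\[
\BBCR_{T,B}\le\BBCR_{T+1,B}\le\BBCR_{1,B}+\frac{C_1}{B}+\sqrt{C_2\frac TB\beta_T\gamma_{TB}}-C_3.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The first-batch term is at most $\E f(x^\star)$, which depends on neither $T$ nor $B$. The next result, proved in Appendix~\ref{app:false}, shows that it cannot be dropped, even at the price of a constant factor.

\begin{proposition}[The First Batch Must Be Counted]\label{prop:false}
For every fixed $T$ there is a sequence of Case~1 instances and batch sizes along which $C_1/B+\sqrt{C_2(T/B)\beta_T\gamma_{TB}}\to0$, while every algorithm has $\BBCR_{T,B}\ge\BBCR_{1,B}\to\infty$.
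\end{proposition}

\subsection{Recovering the printed bounds}

\begin{corollary}[Bounds Without the First-Batch Term]\label{cor}
In the setting of Theorem~\ref{thm:main}, let $\hat x$ maximize the posterior mean after $T$ rounds.
\begin{enumerate}
\item[(a)] For every $T$, both $\E[f(x^\star)-f(\hat x)]$ and $\BSR_{T+1,B}$ are at most $U_T/T$.
\item[(b)] If $4\le\beta_T\le T\ln T$, then $\BSR_{T,B}\le U_T/T$.
\item[(c)] If $4+2\ln T\le\beta_T\le\sqrt{T/B}\,\ln T$, then $\BBCR_{T,B}\le U_T$.
\end{enumerate}
\end{corollary}

For a fixed instance and batch size, $\beta_T=c\ln T+O(1)$ with $c\ge4$. Both printed inequalities therefore hold for all large $T$. The proof is in Appendix~\ref{app:cor}.

\section{CONCLUSIONS}

The regret analysis of DPP-TS needs little from the determinant. It is enough that the DPP points play symmetric roles and that each, given the others, favors high variance. Together with a discretization adapted to the posterior, this gives the bound of Nava et al.\ for the rounds after the first, on finite and continuous domains.

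\appendix

\section{REGRET BOUND PROOFS}

Throughout, $n=TB$, $S=\sqrt{C_2(T/B)\gamma_{TB}}$ and $s_t=\E\,\sigma_t(x^\star)$.

\subsection{The BBCR Bound}\label{app:main}

\begin{lemma}[Leave One Out]\label{lem:loo}
For every $t$ we have $c_t\ge0$, $s_{t+1}\le\E\,\sigma_{t,1}(x_{t,1})$, and
\[
s_{t+1}+c_t\le\E\,\sigma_{t,b}(x_{t,b})\qquad(2\le b\le B).
\]
\end{lemma}

\begin{proof}
Given $D_{t-1}$, both $x^\star$ and $x_{t,1}$ have law $p_t$, so $s_{t+1}\le s_t=\E\,\sigma_{t,1}(x_{t,1})$.

For $b\ge2$, condition on $D_{t-1}$ and the other $B-1$ points of the batch. This fixes the function $\sigma_{t,-b}$. The maximizer $x^\star$ still has law $p_t$, while $x_{t,b}$ has law $(1+\delta_{t,b})p_t$. Hence, by \eqref{eq:mono},
\[
\E\,\sigma_{t,b}(x_{t,b})-s_{t+1}
\ \ge\ \E\bigl[\sigma_{t,-b}(x_{t,b})-\sigma_{t,-b}(x^\star)\bigr]
\ =\ \E\int\delta_{t,b}\,\sigma_{t,-b}\,dp_t\ =\ c_t.
\]
The last equality holds because swapping positions $b$ and $B$ preserves the law of the batch. By \eqref{eq:cond}, $\delta_{t,b}$ has $p_t$-mean zero and is a nondecreasing function of $\sigma_{t,-b}$. The integral is thus the covariance of a variable with a nondecreasing function of itself, which is nonnegative.
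\end{proof}

The theorem uses the next lemma with $\beta=\beta_T$. Smaller values are needed only for Corollary~\ref{cor}.

\begin{lemma}[One Thompson Draw]\label{lem:ts}
If $\beta\ge\max\{0,\beta_T-2\ln T\}$, then $\E\,r_{t,1}\le C_1/n+\sqrt\beta\,s_t$ for every $t$.
\end{lemma}

\begin{proof}
Cover $\cX$ by $N$ fixed nonempty compact subsets, called cells. Let $\omega$ be the largest oscillation of $f$ on a cell. Given $D_{t-1}$, choose in each cell a point minimizing the continuous function $\sigma_t$. Let $[x]$ be the point chosen in the first cell containing $x$. Then
\[
\sigma_t([x])\le\sigma_t(x),\qquad |f(x)-f([x])|\le\omega.
\]
Given $D_{t-1}$, the point $x_{t,1}$ is independent of $f$ and distributed as $x^\star$, so $\E f([x_{t,1}])=\E\,\mu_t([x^\star])$. With $z$ ranging over the chosen points,
\begin{align}
\E\,r_{t,1}&\le2\E\omega+\E\bigl[f([x^\star])-\mu_t([x^\star])\bigr]\notag\\
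&\le2\E\omega+\sqrt\beta\,s_t+\E\sum_z\bigl(f(z)-\mu_t(z)-\sqrt\beta\,\sigma_t(z)\bigr)_+\notag\\
&\le\sqrt\beta\,s_t+\varepsilon,\qquad\text{where }\varepsilon=2\E\omega+\frac{Ne^{-\beta/2}}{\sqrt{2\pi}}.\label{eq:eps}
\end{align}
For the last step, each $z$ is determined by $D_{t-1}$. Its term has conditional mean $\sigma_t(z)\E(Z-\sqrt\beta)_+\le\E[Z;Z>\sqrt\beta]=e^{-\beta/2}/\sqrt{2\pi}$, with $Z$ standard normal.

It remains to choose the cells, using $e^{-\beta/2}\le Te^{-\beta_T/2}$.

\emph{Case 1.} Take singletons. Then $\omega=0$ and $\varepsilon\le T/(B(T^2+1))\le1/n$.

\emph{Case 2.} Intersect $\cX$ with the $m^d$ closed grid cubes of side $1/m$. Integrating the tail bound gives $\E\sup|\partial_if|\le a_0b_0\sqrt\pi/2$, so convexity of the cells gives $2\E\omega\le A/m$. If $An<3$, take $m=1$ and note directly that $\E\,r_{t,1}\le\E\omega\le A/2<C_1/n$. Otherwise take $m=\lfloor An\rfloor\ge\frac34An$. Since $e^{-\beta_T/2}=A^{-d}n^{-2d-2}$, we have $Ne^{-\beta/2}\le1/n$. Thus $\varepsilon\le(\frac43+\frac1{\sqrt{2\pi}})/n<C_1/n$.
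\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Average Lemma~\ref{lem:loo} over $b$ and sum over $t\le T$. By Cauchy--Schwarz and \eqref{eq:info},
\begin{equation}\label{eq:sum}
\sum_{t=2}^{T+1}s_t+\Bigl(1-\frac1B\Bigr)C_3\le\frac1B\,\E\sum_{t=1}^T\sum_{b=1}^B\sigma_{t,b}(x_{t,b})\le S.
\end{equation}
Lemma~\ref{lem:ts} now gives
\begin{equation}\label{eq:strong}
\sum_{t=2}^{T+1}\E\,r_{t,1}\le\frac{C_1}B+\sqrt{\beta_T}\,S-\Bigl(1-\frac1B\Bigr)\sqrt{\beta_T}\,C_3.
\end{equation}
If $B=1$, then $C_3=0$. If $B\ge2$ and $\beta_T\ge4$, then $(1-1/B)\sqrt{\beta_T}\ge1$. Either way \eqref{eq:main} follows.

The remaining range, $B\ge2$ and $\beta_T<4$, is degenerate, and there the slack in $C_1$ pays for $C_3$. Recall that $c_t=\E[\sigma_{t,B}(x_{t,B})-\sigma_{t,B}(x^\star)]\le1$.

In Case~1, either $|\cX|=1$ and $C_3=0$, or else $T=1$ and $\beta_1>9/4$. In the latter situation $\varepsilon=1/(2B)$ in \eqref{eq:eps}, so we may subtract a further $1/(2B)\ge C_3/(2B)$ in \eqref{eq:strong}. This suffices, as $\frac32(1-\frac1B)+\frac1{2B}\ge1$.

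In Case~2, $(An^2)^dn^2<e^2$ and $n\ge2$ force $An<1$, so $\E\,r_{t,1}\le A/2<1/(2n)$. By the triangle inequality and variance reduction, $|\sigma_{t,B}(x)-\sigma_{t,B}(x')|$ is at most the prior standard deviation of $f(x)-f(x')$. That equals $\sqrt{\pi/2}\,\E|f(x)-f(x')|\le A$, so $c_t<1/n$. Hence $\sum_{t=2}^{T+1}\E\,r_{t,1}+C_3\le3/(2B)\le C_1/B$.

The bound on BBCR follows from \eqref{eq:main} because $0\le\min_br_{t,b}\le r_{t,1}$.
\end{proof}

\subsection{The Bounds Without the First-Batch Term}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) We use the usual averaging argument \citep[cf.][]{takeno24}. For $t\le T+1$,
\[
\E f(x_{t,1})=\E\,\mu_{T+1}(x_{t,1})\le\E\,\mu_{T+1}(\hat x)=\E f(\hat x).
\]
So the expected regret of $\hat x$ is at most each of the $T$ terms in \eqref{eq:main}. The same is true of $\BSR_{T+1,B}$ by definition.

(b) Take $\beta=(1-1/T)^2\beta_T\ge\beta_T-2\ln T$. Average Lemma~\ref{lem:ts} over $t=2,\dots,T$ and apply \eqref{eq:sum}. This bounds $\BSR_{T,B}$ by $1/T$ times the right-hand side of \eqref{eq:strong}, hence by $U_T/T$.

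(c) Put $\rho=\sqrt{B/T}$ and take $\beta=\beta_T/(1+\rho)^2\ge(1-2\rho)\beta_T\ge\beta_T-2\ln T\ge4$. By \eqref{eq:info}, $s_1=\E\,\sigma_{1,1}(x_{1,1})\le\sqrt{C_2\gamma_{TB}}=\rho S$. Summing Lemma~\ref{lem:ts} over $t\le T$ and applying \eqref{eq:sum} gives
\[
\BBCR_{T,B}\le\frac{C_1}B+\sqrt\beta\,\Bigl((1+\rho)S-\Bigl(1-\frac1B\Bigr)C_3\Bigr)\le U_T.\qedhere
\]
\end{proof}

\section{DISCUSSION OF NAVA ET AL.\ (2022)'S BOUND}\label{app:false}

The first batch is lost in Lemma~11 of \citet{nava}. In our notation, its proof sums $s_t+(B-1)s_{t+1}$ over $t\le T$ and treats the result as $B\sum_{t\le T}s_t$. The sum is smaller than this by $(B-1)(s_1-s_{T+1})$. The following example shows that no other argument can close the gap.

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Let $\cX=\{\pm m^{-1/2}\}^m$, $k(x,x')=\langle x,x'\rangle$, $\sigma=1$ and $B=m^3$. Then $f(x)=\langle\theta,x\rangle$ with $\theta\sim\mathcal N(0,I_m)$, and $\E f(x^\star)=\E\|\theta\|_1/\sqrt m=\sqrt{2m/\pi}$.

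The first batch is independent of $\theta$, so each $f(x_{1,b})$ is standard normal. The expected maximum of $B$ standard normal variables is at most $\sqrt{2\ln B}$, whatever their dependence. Therefore
\[
\BBCR_{1,B}\ge\sqrt{2m/\pi}-\sqrt{6\ln m}\to\infty.
\]
On the other hand, let $V$ be any $TB\times m$ matrix with rows in $\cX$. Then $\operatorname{tr}V^\top V=TB$, and the arithmetic--geometric mean inequality gives
\[
\det(I+VV^\top)=\det(I+V^\top V)\le(1+TB/m)^m.
\]
So $\gamma_{TB}\le\frac m2\ln(1+Tm^2)$. For fixed $T$ we have $\beta_T=O(m)$, and thus
\[
\frac{C_1}B+\sqrt{C_2\frac TB\beta_T\gamma_{TB}}=O\Bigl(\sqrt{\frac{\ln m}{m}}\Bigr)\to0.\qedhere
\]
\end{proof}

For $m=100$ and $T=1$, the regret exceeds $2.7$ while the printed bound is below $0.48$. Since $\BSR_{1,B}=\BBCR_{1,B}$, the printed simple regret bound fails on this instance too.

\end{document}
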